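\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\dimE}{\dim_E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Resolve}{\textsc{Resolve}}

\title{\bf Minimax Sample Complexity of Reinforcement Learning\\ with Policy Space Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

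\begin{abstract}
Suppose that the optimal policy of a horizon-$H$ Markov decision process lies in a known space $\Theta$, and that the optimal $Q$-function has gap $\Delta$. Mou, Wen and Chen showed that $\tilde O(H\dimE(\Theta)(\Delta^{-2}+\eps^{-1}))$ simulated trajectories suffice to find an $\eps$-optimal policy, where $\dimE$ is the policy eluder dimension.

We prove that neither this rate nor this dimension is optimal. Under the same assumptions, and resetting only to states already visited, our algorithm uses $\tilde O(\dimE(\Theta)(\Delta^{-2}+H\Delta^{-1}+\eps^{-1}))$ trajectories. It also satisfies a bound in which the eluder dimension is replaced by the product of the star number, the Littlestone dimension and the number of actions. For threshold policies this is an exponential improvement. For two actions, we prove that both bounds are minimax optimal up to logarithmic factors. We also show that without resets exponentially many episodes can be necessary, despite the gap.
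\end{abstract}

\section{Introduction}

In many sequential decision problems the form of the optimal policy is much easier to describe than the dynamics or the value function. One may know, for instance, that a machine should be replaced once its wear exceeds some threshold, and know little else. Reinforcement learning (RL) with \emph{policy space generalization} takes this as its only modeling assumption: the optimal policy belongs to a known space $\Theta$. The aim is a sample complexity that depends on $\Theta$ and not on the number of states.

Realizability alone allows exponential lower bounds, even with a simulator~\cite{DKWY,KLS}. Mou, Wen and Chen~\cite{MWC} showed that a gap $\Delta$ in the optimal $Q$-function changes the picture. Their main theorem finds an $\eps$-optimal policy in an arbitrary Markov decision process (MDP) of horizon $H$ from
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{H\dimE(\Theta)}{\Delta^2}+\frac{H\dimE(\Theta)}{\eps}\Big)
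\end{equation}
simulated trajectories. The eluder dimension $\dimE(\Theta)$ can be very large for simple spaces. For a single threshold on a grid it is as large as the grid. This raises two questions.
\begin{enumerate}
\item Does a learner with a simulator have to pay for the eluder dimension?
\item What is the optimal dependence on $H$, $\Delta$ and $\eps$, and is the simulator needed at all?
\end{enumerate}

We answer both. Let $d\le\dimE(\Theta)$ be the centered eluder dimension, $\st$ the star number, $L$ the Littlestone dimension, $v$ the Natarajan (for two actions, VC) dimension, and $A$ the number of actions. Put $D:=\min\{d,A\st L\}$.
\begin{itemize}
\item Under the assumptions of~\cite{MWC}, and with resets only to visited states,
\begin{equation}\label{eq:new}
\tilde O\Big(\frac{\min\{d,HD\}}{\Delta^2}+\frac{HD}{\Delta}+\frac{v}{\eps}\Big)
\end{equation}
trajectories suffice (Theorem~\ref{thm:main}). Since $v\le D\le d$, the factor $H$ disappears from both terms of~\eqref{eq:old} and remains only in a term of order $1/\Delta$. For $k$ thresholds on a grid of size $G$, the dimension factor drops from $kG$ to $k^2\log G$.
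\item For two actions, and all parameters at least polylogarithmic, the minimax rates in terms of $d$ and in terms of $(\st,L)$ are respectively
\[
\tilde\Theta\Big(\frac{d}{\Delta^2}+\frac{Hd}{\Delta}+\frac{d}{\eps}\Big)
\qquad\text{and}\qquad
\tilde\Theta\Big(\frac{H\st L}{\Delta^2}+\frac{\min\{\st,L\}}{\eps}\Big)
\]
(Theorem~\ref{thm:lower}). The bound~\eqref{eq:new} attains both.
\item Without resets, $2^{\Omega(\sqrt H)}$ episodes can be necessary when $\dimE(\Theta)$ and $1/\Delta$ are $O(\sqrt H)$ (Theorem~\ref{thm:online}). This answers negatively the question of~\cite{MWC} on dispensing with the simulator.
\item In deterministic systems, with no simulator and no quantitative gap, the regret bound $O(H\dimE(\Theta))$ of~\cite{MWC} improves to $O(HD)$ (Theorem~\ref{thm:det}).
\end{itemize}

The closest earlier work is~\cite{MWC}. To our knowledge, \eqref{eq:old} had not been improved under its assumptions. We keep its central idea: actions at a state can be compared once the trajectories leaving that state meet no further uncertainty. Their algorithm follows one chain of uncertain states to its end, so the MDP decides which state gets labeled. This is why the eluder dimension appears. Our algorithm can instead fix a candidate policy and follow, in each layer, a small set of states that certifies the candidate on everything seen in that layer. A backward pass then either confirms the candidate or finds a state where it is wrong. The second outcome occurs at most $L$ times.

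\subsection{Preliminaries and Problem Setup}

The state space $\cS=\cS_1\sqcup\dots\sqcup\cS_H$ is layered, meaning that the time step is part of the state. We take it countable to avoid questions of measurability. Episodes start at a fixed $s_0\in\cS_1$; a random start costs one more layer. An action in layer $h$ yields a random nonnegative reward, and either ends the episode or leads to a random state in layer $h+1$. Rewards are scaled so that the total collected from any state onward is at most $1$. Policies are deterministic maps $\mu$ from states to actions, and $V^\mu,Q^\mu,V^*,Q^*$ have their usual meaning. A policy is $\eps$-optimal if $V^\mu(s_0)\ge V^*(s_0)-\eps$.

The learner knows a set $\Theta$ of at least two policies. For $W\subseteq\Theta$ let $W(s):=\{\mu(s):\mu\in W\}$, and let $A:=\sup_s|\Theta(s)|$. A state is \emph{open} for $W$ if $|W(s)|\ge2$, and \emph{closed} otherwise. To \emph{delete} $(s,a)$ from $W$ is to remove all policies with $\mu(s)=a$. The following assumptions come from~\cite{MWC}.

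\begin{assumption}\label{as:real}
Some $\mu^*\in\Theta$ is optimal at every state.
\end{assumption}

\begin{assumption}\label{as:gap}
For a known $\Delta\in(0,1]$, we have $Q^*(s,\mu^*(s))\ge Q^*(s,a)+\Delta$ for all $s$ and all $a\in\Theta(s)\setminus\{\mu^*(s)\}$.
\end{assumption}

With a \emph{local simulator}, a \emph{rollout} starts at $s_0$ or at any previously observed state, and runs to the end of the episode with actions of the learner's choice. As in~\cite{MWC}, we count rollouts. A \emph{global} simulator can start at any state, and an \emph{online} learner can start only at $s_0$. The theorem of~\cite{MWC} is stated for a global simulator, but its algorithm needs only a local one. We use the local model unless stated otherwise. The notation $\tilde O$ hides factors polylogarithmic in $H,D,1/\Delta,1/\eps$ and $1/\delta$, where $\delta$ is the failure probability.

\subsection{Additional related work}

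Jia et al.~\cite{JLRSS} showed that agnostic policy learning with a simulator is governed by the spanning capacity; see~\cite{Span} for the online case. These results assume no gap, and the spanning capacity is exponential in $H$ already for one threshold per layer. Krishnamurthy, Li and Sekhari~\cite{KLS} and Li~\cite{Li} proved exponential lower bounds for realizable policy spaces under several reset models, also without a gap. Positive results with local simulators, such as~\cite{MFR}, use a value function class.

The star number is due to Hanneke and Yang~\cite{HY}. Its relation to the eluder and Littlestone dimensions is studied in~\cite{FRSX,LKFS,Han,HS}. Checking a hypothesis on a small specifying set, in order to simulate an equivalence query, is a classical device in exact learning~\cite{Heg,HPRW}, and~\cite{HY} relates the size of such sets to $\st$. In an MDP a label cannot be queried directly, because it depends on unknown labels in all later layers. Our outer loop uses two further known ideas: version space compression bounds the region of disagreement~\cite{WHE}, and cloning a deterministic expert need not cost a factor $H$~\cite{FBM}.

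Our lower bounds let the agent guess a hidden word in repeated rounds, as in Weisz, Szepesv\'ari and Gy\"orgy~\cite{WSG}. A policy space that repeats one word also appears in~\cite{Li}. Using random termination to keep a gap while hiding late rounds is an idea of Wang, Wang and Kakade~\cite{WWK}. Both~\cite{WSG} and~\cite{WWK} concern linear value functions.

\section{Combinatorial Dimensions of a Policy Space}\label{sec:dim}

We recall the dimensions that enter the bounds, and then compare them on two examples.

\begin{definition}[Eluder dimension]
The centered eluder dimension $d$ is the largest number of successive deletions, starting from $\Theta$, such that each removes some policy and some policy survives them all.

The dimension $\dimE(\Theta)$ of~\cite{MWC} is the largest length of a sequence of triples $(s_i,a_i,b_i)$, $a_i\ne b_i$, with the following property. For each $i$ there are $\mu,\mu'\in\Theta$ such that $(\mu(s_j),\mu'(s_j))=(a_j,b_j)$ holds for $j=i$ and for no $j<i$.
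\end{definition}

For two actions, $d$ is the combinatorial eluder dimension of~\cite{LKFS}.

\begin{definition}[Star number]
The star number $\st$ is the largest $k$ for which there are states $s_1,\dots,s_k$ and policies $\mu_0,\dots,\mu_k\in\Theta$ such that, for $i,j\in[k]$, $\mu_i(s_j)\neq\mu_0(s_j)$ if and only if $i=j$.
\end{definition}

\begin{definition}[Littlestone and Natarajan dimensions]
Consider complete binary trees whose internal nodes carry states, with two distinct actions on the edges below each node. For nonempty $W$, let $L(W)$ be the largest depth of such a tree in which every root-to-leaf path agrees with some policy in $W$. Put $L:=L(\Theta)$. The Natarajan dimension $v$ is the largest number of states, each with a pair of distinct actions, such that every choice of one action per pair agrees with some policy in $\Theta$.
\end{definition}

\begin{proposition}\label{prop:dim}
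We have $1\le v\le\min\{\st,L\}$, $\max\{\st,L,A-1\}\le d\le\dimE(\Theta)$, and $L\le\log_2|\Theta|$. If the actions are $\{0,1\}$, the following also hold, where states with a single action are ignored.
\begin{enumerate}
\item[(i)] If the policies depend on the state only through a feature with $f$ values, then $\dimE(\Theta)\le2f$.
\item[(ii)] If the states fall into $k$ types, and within each type the sets $\{\mu:\mu(s)=1\}$ are nested, then $\st\le2k$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:dim} for the proof. We assume $D=\min\{d,A\st L\}<\infty$ from now on.

For each nonempty $W$, define the \emph{guess} $g_W$ by letting $g_W(s)$ be an action $a\in W(s)$ that maximizes $L(\{\mu\in W:\mu(s)=a\})$. This is Littlestone's standard optimal algorithm~\cite{Lit,DSBS}. The policy $g_W$ need not belong to $\Theta$. At most one action at $s$ preserves the dimension, since two would give a deeper tree. Hence
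\begin{equation}\label{eq:soa}
W'\subseteq W,\quad W'(s)=\{a\},\quad a\ne g_W(s)\qquad\Longrightarrow\qquad L(W')<L(W).
\end{equation}

\subsection{Examples}

\begin{example}[Threshold policies]\label{ex:thr}
Each state has a type $i\in[k]$ and a level $x\in[G]$, and all pairs $(i,x)$ occur. The dynamics may depend on the rest of the state arbitrarily. For $\theta\in\{0,\dots,G\}^k$, let $\mu_\theta(s)=\mathbf 1\{x\le\theta_i\}$. Deleting action $1$ at levels $G,G-1,\dots,1$ in each type shows that $d\ge kG$. Proposition~\ref{prop:dim} gives $v\le\st\le2k$ and $L\le k\log_2(G+1)$. So~\eqref{eq:old} is at least $HkG(\Delta^{-2}+\eps^{-1})$, whereas~\eqref{eq:new} is $\tilde O(Hk^2\log(G+1)\,\Delta^{-2}+k\eps^{-1})$.
\end{example}

\begin{example}[Linear functions over $\mathbb F_2$]
Let $\Theta$ consist of the linear functions of a feature in $\mathbb F_2^k$, as in~\cite{MWC}. Each deletion in the definition of $d$ imposes a new independent linear equation, so $d\le k$. The bound improves from $\tilde O(Hk(\Delta^{-2}+\eps^{-1}))$ to $\tilde O(k(\Delta^{-2}+H\Delta^{-1}+\eps^{-1}))$.
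\end{example}

\section{Policy Learning in Stochastic Systems}

This section gives the algorithm, its guarantee, and the matching lower bounds.

\subsection{A policy learning algorithm based on certification}

The algorithm maintains an active set $W\subseteq\Theta$, to which the words open and closed refer. Algorithm~\ref{alg:main} builds episodes of the optimal policy in groups of doubling size. It drafts them with the current guess, calls \Resolve{} to learn the optimal action at every state of the drafts, and restarts each draft from its first error.

\begin{algorithm}[htb]
\caption{Policy learning with a local simulator}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Integers $J,m,N$, and a mode (narrow or wide).
\STATE $W\leftarrow\Theta$.
\FOR{$j=1,\dots,J$}
\STATE Create a group of $2^{j-1}$ unfinished paths, each consisting of the state $s_0$.
\WHILE{some path is unfinished}
\STATE Extend each unfinished path from its last state by one rollout of $g_W$.
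\STATE Call \Resolve$(X)$, where $X$ is the set of states on these paths.
\STATE If a path takes an action outside $W(s)$ at one of its states $s$, erase the first such action and everything after it. Otherwise mark the path finished.
\ENDWHILE
\ENDFOR
\RETURN $W$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{\Resolve$(X)$}\label{alg:resolve}
\begin{algorithmic}[1]
\WHILE{$X$ contains an open state}
\STATE Begin a \emph{sweep}: set $g\leftarrow g_W$, and let $X_h$ be the set of open states in $X\cap\cS_h$, for each $h$.
\FOR{$h=1,\dots,H$}
\STATE \emph{Narrow mode:} let $C_h$ consist of one state $s\in X_h$, and let $B(s)$ consist of two actions of $W(s)$. If $X_h=\varnothing$, let $C_h=\varnothing$.
\STATE \emph{Wide mode:} let $C_h\subseteq X_h$ be inclusion-minimal such that every $\mu\in W$ that agrees with $g$ on $C_h$ agrees with $g$ on $X_h$. Let $B(s)=W(s)$ for $s\in C_h$.
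\STATE \emph{Probe} each $(s,a)$ with $s\in C_h$ and $a\in B(s)$: run $m$ rollouts that take $a$ at $s$ and then follow $g$. Add each later open state they visit to the set $X_{h'}$ of its layer.
\ENDFOR
\FOR{$s\in C_H\cup\dots\cup C_1$, in order of decreasing layer}
\STATE $B\leftarrow B(s)\cap W(s)$.
\IF{$|B|\ge2$}
\STATE \emph{Test} each $(s,a)$ with $a\in B$: let $\hat Q(s,a)$ be the average return of $N$ new rollouts that take $a$ at $s$ and then follow $g$.
\STATE Keep one maximizer of $\hat Q(s,\cdot)$ over $B$, and delete $(s,a)$ from $W$ for all other $a\in B$.
\ENDIF
\STATE If the mode is narrow or $W(s)\ne\{g(s)\}$, end the sweep.\label{line:end}
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A sweep of Algorithm~\ref{alg:resolve} has two passes. The forward pass finds the states on which a comparison of actions depends, using probes of about $1/\Delta$ rollouts. The backward pass makes the comparisons, using tests of about $1/\Delta^2$ rollouts. The narrow mode follows a single chain, much like the stack of~\cite{MWC}. The wide mode pools all states found in a layer, whichever probe found them, before choosing $C_h$. Pooling keeps $|C_h|\le\st+1$ in every layer, so the search does not branch exponentially.

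\subsection{Implementation}

The analysis uses~\eqref{eq:soa} only in the wide mode. In the narrow mode any fixed rule with $g_W(s)\in W(s)$ will do. That mode therefore only has to compute sets $W(s)$ from a list of deletions, which is the elimination oracle of~\cite{MWC}.

We do not claim that the wide mode is computationally efficient in general, but it is for Example~\ref{ex:thr}. There $W$ is a product of intervals. The majority vote can serve as $g_W$, because it satisfies~\eqref{eq:soa} with $\lfloor\log_2|W|\rfloor$ in place of $L(W)$. For each type, $C_h$ contains the nearest state of $X_h$ on either side of the guessed threshold.

\subsection{Sample complexity guarantees}

Given $\eps,\delta\in(0,1)$, let $J\ge1$ be the least integer such that $n:=2^J-1$ satisfies
\begin{equation}\label{eq:n}
n\ge\frac8\eps\Big(v\log_2(2nHA^2)+\log_2\frac6\delta\Big).
\end{equation}
Thus $n=\tilde O(v/\eps)$. Set
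\[
M:=6JHD,\qquad \lambda:=\ln(9M/\delta),\qquad m:=\lceil4\lambda/\Delta\rceil,\qquad N:=\lceil8\lambda/\Delta^2\rceil .
\]
Use the narrow mode if $d\le A\st L$, and the wide mode otherwise.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:real} and~\ref{as:gap}, the following holds with probability at least $1-\delta$. The set returned by Algorithm~\ref{alg:main} contains $\mu^*$, every policy in it is $\eps$-optimal, and the number of rollouts is
\[
\tilde O\Big(\frac{\min\{d,\,HA\st L\}}{\Delta^2}+\frac{H\min\{d,\,A\st L\}}{\Delta}+\frac v\eps\Big).
\]
\end{theorem}

See Section~\ref{sec:proof-main} for the proof. The last two terms pay for finding the relevant states, and they vanish with a global simulator.

\begin{corollary}\label{cor:global}
If moreover $\cS$ is finite and the simulator is global, then $\tilde O(\min\{d,HA\st L\}/\Delta^2)$ rollouts identify $\mu^*$ exactly, with probability at least $1-\delta$.
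\end{corollary}

\subsection{Minimax lower bounds}

We say that a learner \emph{solves} $\Theta$ with $T$ rollouts if, on every MDP satisfying Assumptions~\ref{as:real} and~\ref{as:gap}, it uses at most $T$ rollouts and returns an $\eps$-optimal policy with probability at least $3/4$. The learner may be randomized, and its output need not lie in $\Theta$. All MDPs in our lower bounds have at most two actions per state and a unique optimal policy.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/16$, let $d_0,\st_0,L_0$ be positive integers, and let the simulator be local.
\begin{enumerate}
\item[(a)] Put $\ell=\lceil2\log_2(Hd_0/\Delta)\rceil$ and suppose $\min\{H,d_0,1/\Delta\}\ge32\ell^2$. There is a space $\Theta$ with $\dimE(\Theta)\le d_0$ such that solving it requires
\[
T=\Omega\Big(\frac{d_0}{\ell^3\Delta^2}+\frac{Hd_0}{\ell^3\Delta}+\frac{d_0}\eps\Big).
\]
\item[(b)] Put $\ell=\lceil2\log_2(H\st_0L_0/\Delta)\rceil$ and suppose $\min\{H,\st_0,L_0,1/\Delta\}\ge32\ell^2$. There is a space $\Theta$ with $\st\le\st_0$ and $L\le L_0$ such that solving it requires
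\[
T=\Omega\Big(\frac{H\st_0L_0}{\ell^5\Delta^2}+\frac{\min\{\st_0,L_0\}}\eps\Big).
\]
\end{enumerate}
\end{theorem}

Both parts match Theorem~\ref{thm:main} up to logarithmic factors. In particular, the whole product $H\st L$ is necessary. Taking $\st_0=1/\Delta=H$ and $L_0=2^{\lfloor\sqrt H/20\rfloor}$ for large $H$ shows that no bound polynomial in $\st,H,1/\Delta,1/\eps$ alone is possible.

\begin{theorem}\label{thm:online}
Let $\ell\ge2$ be an integer and $\eps<1/2$. In each of the following settings there is a space $\Theta$ with $\dimE(\Theta)\le2\ell$ such that solving it requires $T\ge2^{\ell-2}$.
\begin{enumerate}
\item[(a)] The learner is online, $H=\ell^2+2$ and $\Delta=1/(8\ell)$.
\item[(b)] The simulator is global, $H=\ell$ and $\Delta=2^{-\ell}/\ell$.
\end{enumerate}
\end{theorem}

Part (a) shows that resets are essential. Part (b) is a small perturbation of the standard hidden-leaf example (see~\cite{DKWY}). We include it to show that, with random rewards, uniqueness of the optimal policy cannot replace the gap. Both theorems are proved in Appendix~\ref{app:lower}.

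\section{Low Regret in Deterministic Systems}

When transitions and rewards are deterministic, an online learner can return to a visited state by replaying the actions that led there, as observed in~\cite{MWC}. Each rollout then costs one episode. The regret is the sum, over episodes, of $V^*(s_0)$ minus the reward collected.

\begin{theorem}\label{thm:det}
Let the MDP be deterministic and satisfy Assumption~\ref{as:real}. Suppose that $Q^*(s,\mu^*(s))>Q^*(s,a)$ for all $s$ and $a\in\Theta(s)\setminus\{\mu^*(s)\}$. Run Algorithm~\ref{alg:main} with $J=m=N=1$, and then play any returned policy. The regret over any number of episodes is at most $14H\min\{d,A\st L\}$.
\end{theorem}

See Section~\ref{sec:proof-det} for the proof. In Example~\ref{ex:thr}, the regret bound falls from order $HkG$ to $O(Hk^2\log(G+1))$.

\section{Proofs}

We prove the upper bounds here and leave the lower bounds to the appendix.

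\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We use one coupling fact twice. Rollouts of a policy $g$ and of $\mu^*$ from a common starting point can be coupled to coincide until they reach a state where $g\ne\mu^*$. Therefore:
\begin{quote}
$(\ast)$ The probability of reaching such a state is the same under both policies, and it bounds the difference of their expected returns.
\end{quote}

The proof rests on five lemmas. The first is a version of an observation in~\cite{HY}.

\begin{lemma}\label{lem:core}
Let $W\subseteq\Theta$, let $g$ be any policy, and let $Y$ be a finite set of states. Let $C\subseteq Y$ be inclusion-minimal such that every $\mu\in W$ that agrees with $g$ on $C$ agrees with $g$ on $Y$. Then $|C|\le\st+1$, and $|C|\le\st$ if $g\in\Theta$.
\end{lemma}

\begin{lemma}\label{lem:count}
Every run of Algorithm~\ref{alg:main} makes at most $M$ probes and at most $\min\{2d,M\}$ tests, and extends each path at most $H+1$ times.
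\end{lemma}

\begin{lemma}\label{lem:safe}
The event $\cG$ that $\mu^*$ is never removed from $W$ has probability at least $1-\delta/3$.
\end{lemma}

To study the $n$ paths, we draw independent episodes $\tau_1,\dots,\tau_n$ of $\mu^*$ in advance. Suppose that path $i$ is an initial segment of $\tau_i$, and that it takes the optimal action at its last state for the first time. We then answer with the next transition of $\tau_i$. All other transitions use fresh randomness. Each transition of $\tau_i$ is used at most once and is hidden until then, so the law of the run is unchanged. On $\cG$, every erasure begins at the first nonoptimal action of a path, and finished paths contain no such action. Hence, on $\cG$, the finished path $i$ equals $\tau_i$.

For $I\subseteq[n]$, let $\Theta[I]$ be the set of policies in $\Theta$ that agree with $\mu^*$ at all states of the episodes $\tau_i$, $i\in I$. Let $I_j$ be the set of indices in groups $1,\dots,j-1$. Call an index $i$ in group $j$ \emph{novel} if $\tau_i$ visits a state that is open for $\Theta[I_j]$.

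\begin{lemma}\label{lem:novel}
With probability at least $1-\delta/3$, every group has at most $\nu:=\lceil2J\st+2\log_2(3J/\delta)\rceil$ novel indices.
\end{lemma}

\begin{lemma}\label{lem:clone}
With probability at least $1-\delta/3$, every policy in $\Theta[\{1,\dots,n\}]$ is $\eps$-optimal.
\end{lemma}

The proofs of the lemmas are postponed to the subsections below. Suppose that the events of Lemmas~\ref{lem:safe}--\ref{lem:clone} all occur, which has probability at least $1-\delta$. All states of finished paths are closed, and $\mu^*\in W$. So $W\subseteq\Theta[I_j]$ at the start of group $j$, and $W\subseteq\Theta[\{1,\dots,n\}]$ at the end. In particular, every returned policy is $\eps$-optimal.

If $i$ is not novel, all states of $\tau_i$ are closed when its group starts. Then $g_W$ agrees with $\mu^*$ along $\tau_i$, and path $i$ is finished after one rollout. By Lemma~\ref{lem:count}, the total number of rollouts is at most
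\[
\min\{2d,M\}\,N+Mm+n+JH\nu .
\]
Here $M=\tilde O(HD)$, $n=\tilde O(v/\eps)$, and $JH\nu=\tilde O(HD)$ because $\st\le D$. Since $\min\{d,HD\}=\min\{d,HA\st L\}$, the theorem follows.\qed

\subsubsection{Proof of Lemma~\ref{lem:core}}

By minimality, for each $s\in C$ some $\mu_s\in W$ agrees with $g$ on $C\setminus\{s\}$ but not on all of $Y$. The defining property of $C$ forces $\mu_s(s)\ne g(s)$. If $g\in\Theta$, then $C$ is a star with center $g$. In general, for any $s'\in C$, the set $C\setminus\{s'\}$ is a star with center $\mu_{s'}$.\qed

\subsubsection{Proof of Lemma~\ref{lem:count}}

A comparison among $k\ge2$ actions makes $k\le2(k-1)$ tests and $k-1$ deletions. Each deletion removes some policy, and the policies that play the winning action survive. So $W$ is never empty, and in either mode there are at most $d$ deletions and $2d$ tests.

In the narrow mode $D=d$. Each sweep makes at most $2H$ probes and exactly one deletion. Hence there are at most $2Hd\le M$ probes and $2d\le M$ tests.

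In the wide mode $D=A\st L$. A state $s$ is closed once the backward pass has processed it. If the sweep ends at line~\ref{line:end}, then $W(s)=\{a\}$ with $a\ne g(s)$, so $L(W)$ has dropped by~\eqref{eq:soa}. There are at most $L$ such sweeps. After any other sweep, all policies in $W$ agree with $g$ on every $C_h$, and hence on every $X_h$. All states of $X$ are then closed, and the call returns.

Now consider an iteration of the inner loop of Algorithm~\ref{alg:main} that is not the last of its group. It finds a closed state whose action differs from the guess used in that iteration, so $L(W)$ drops by~\eqref{eq:soa}. Hence there are at most $L+J$ calls to \Resolve{} and at most $2L+J$ sweeps. By Lemma~\ref{lem:core}, the numbers of probes and of tests are each at most $HA(\st+1)(2L+J)\le6JHA\st L=M$.

Finally, when a path is cut back to a state $s$, all its states up to $s$ are closed. The next extension takes the unique action in $W(s)$, so the next cut lies in a later layer. Each path is thus cut at most $H$ times.\qed

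\subsubsection{Proof of Lemma~\ref{lem:safe}}

For a probe or test of $(s,a)$ in a sweep with guess $g$, let $q(s,a)$ be the probability that one of its rollouts visits a later state where $g\ne\mu^*$. A probe is \emph{bad} if $q(s,a)>\Delta/4$ and none of its $m$ rollouts visits such a state. A test is \emph{bad} if $|\hat Q(s,a)-Q^g(s,a)|>\Delta/4$.

The triple $(g,s,a)$ is fixed before the rollouts are drawn. Conditionally on the past, a probe is therefore bad with probability at most $e^{-m\Delta/4}\le e^{-\lambda}$. By Hoeffding's inequality, a test is bad with probability at most $2e^{-N\Delta^2/8}\le2e^{-\lambda}$. By Lemma~\ref{lem:count}, nothing is bad with probability at least $1-3Me^{-\lambda}=1-\delta/3$. We show that $\mu^*$ then survives each comparison.

Consider a comparison at $s\in C_h$, and assume inductively that $\mu^*\in W$ just before it. We claim that
\begin{equation}\label{eq:inv}
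\mu^*\text{ agrees with }g\text{ on }X_{h'}\text{ for all }h'>h.
\end{equation}
Probes add states only to later layers, so $X_{h'}$ is final when $C_{h'}$ is chosen. In the narrow mode, $X_h$ is the last nonempty set and the claim is vacuous. In the wide mode, the sweep has not ended, so $W(s')=\{g(s')\}$ for all $s'\in C_{h'}$. Thus $\mu^*$ agrees with $g$ on $C_{h'}$. It was active when $C_{h'}$ was chosen, so it agrees with $g$ on $X_{h'}$. This proves~\eqref{eq:inv}.

The policies $\mu^*$ and $g$ also agree at every state that was closed when the sweep began. Hence, for each $a\in B$, the probe of $(s,a)$ met no later state with $g\ne\mu^*$. That probe is not bad, so $q(s,a)\le\Delta/4$. By $(\ast)$, $0\le Q^*(s,a)-Q^g(s,a)\le\Delta/4$. The test is not bad either, so
\[
Q^*(s,a)-\Delta/2\le\hat Q(s,a)\le Q^*(s,a)+\Delta/4\qquad\text{for all }a\in B.
\]
If $\mu^*(s)\in B$, Assumption~\ref{as:gap} makes it the unique maximizer. If $\mu^*(s)\notin B$, it is not deleted.\qed

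\subsubsection{Proof of Lemma~\ref{lem:novel}}

Fix a group $j$, of size $b=2^{j-1}$, so that $|I_j|=b-1$. We may assume $b>\nu\ge2\st+2$. By Lemma~\ref{lem:core} with $W=\Theta$ and $g=\mu^*$, some $I\subseteq I_j$ with $|I|\le\st$ satisfies $\Theta[I]=\Theta[I_j]$.

Fix any $I\subseteq I_j$ with $|I|\le\st$, and condition on $(\tau_i)_{i\in I}$. Among the other indices of groups $1,\dots,j$, mark those whose episode visits a state open for $\Theta[I]$. The marks are i.i.d. If $\Theta[I]=\Theta[I_j]$ and group $j$ has more than $\nu$ novel indices, then more than $\nu$ indices are marked, and all of them lie in group $j$.

Since $b-1-\st\ge b/2$, group $j$ forms at most $2/3$ of the indices under consideration. Given its size, the marked set is uniformly distributed. So the event above has probability at most $(2/3)^\nu\le2^{-\nu/2}$. There are at most $b^{\st}\le2^{J\st}$ sets $I$ and $J$ groups, and $J2^{J\st}2^{-\nu/2}\le\delta/3$.\qed

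\subsubsection{Proof of Lemma~\ref{lem:clone}}

For $\mu\in\Theta$, let $E_\mu$ be the set of state sequences, of length at most $H$, that contain a state where $\mu\ne\mu^*$. Natarajan's lemma~\cite[Lemma~29.4]{SB} states that a class of Natarajan dimension $v$, with at most $A$ labels per point, has at most $k^vA^{2v}$ restrictions to $k$ points. So the family $\{E_\mu\}$ induces at most $\Gamma:=(2nHA^2)^v$ subsets on any $2n$ sequences.

We use the double sampling bound~\cite{BEHW}. If a family induces at most $\Gamma$ subsets on any $2n$ points and $n\ge8/\eps$, then $n$ i.i.d.\ points miss some member of measure greater than $\eps$ with probability at most $2\Gamma2^{-\eps n/2}$. By~\eqref{eq:n}, this is at most $\delta/3$. Outside that event, for every $\mu\in\Theta[\{1,\dots,n\}]$, an episode of $\mu^*$ lies in $E_\mu$ with probability at most $\eps$. By $(\ast)$, $\mu$ is $\eps$-optimal.\qed

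\subsection{Proofs of Corollary~\ref{cor:global} and Theorem~\ref{thm:det}}\label{sec:proof-det}

For the corollary, define $M,\lambda,N$ with $J=1$. Call \Resolve$(\cS)$ once, from $W=\Theta$, in the wide mode and without probes. As in Lemma~\ref{lem:count}, there are at most $L+1$ sweeps and at most $\min\{2d,HA(\st+1)(L+1)\}\le M$ tests. Each $X_h$ contains all open states of its layer, so~\eqref{eq:inv} gives $q(s,a)=0$ at every test. The proof of Lemma~\ref{lem:safe} shows that $\mu^*$ survives with probability at least $1-\delta$. All states are closed on return, so $W=\{\mu^*\}$.

For the theorem, the system is deterministic, so the test of $(s,a)$ repeats the trajectory of its probe. By~\eqref{eq:inv} and the sentence following its proof, this trajectory follows $\mu^*$ after $s$. Hence $\hat Q(s,a)=Q^*(s,a)$, and $\mu^*$ is never removed. The finished path is thus the optimal path, and every returned policy follows it. By Lemma~\ref{lem:count}, the algorithm uses at most $12HD+H+1\le14HD$ episodes, each of regret at most $1$.\qed

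\section{Conclusion and Discussion}

With resets and a gap, the eluder dimension can be replaced by $A\st L$, and the resulting rates are minimax optimal in each of the two parametrizations. Our lower bounds are worst-case over policy spaces, use two actions, and need the parameters to be at least polylogarithmic. We have not determined the optimal dependence on $A$, the joint rate in $(d,\st,L)$, or the exact complexity of each individual policy space. It also remains to decide whether online learning is tractable when $\Delta$ is a constant.

\appendix
\section*{Appendix}

Appendix~\ref{app:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:online}. Appendix~\ref{app:dim} proves Proposition~\ref{prop:dim}.

\section{Proofs of the lower bounds}\label{app:lower}

Theorem~\ref{thm:lower} follows from three constructions. In each lemma $\eps\le1/16$, and $T$ is the number of rollouts of a learner that solves the space with a local simulator.

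\begin{lemma}\label{lem:rare}
For $k\ge1$ and $H\ge2$, there is a space with $\st=L=k$ and $\dimE\le2k$ for which $T\ge k/(32\eps)$.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $c,K,\ell$ be positive integers with $\ell\Delta\le1/8$, $K\ell+2\le H$ and $K/\Delta+1\le2^{\ell-3}$. There is a space with $\dimE\le2c\ell$ for which $T\ge cK/(256\ell\Delta)$.
\end{lemma}

\begin{lemma}\label{lem:puzzle}
Let $r,b\ge0$ and $K,\ell\ge1$ be integers, and put $P=2^r$ and $c=2^b$. Suppose $b\le\ell$, $\ell\Delta\le1/32$, $r\ell\Delta\le1/8$ and $r\ell+b+K\ell\le H$. There is a space with $\st\le2r\ell+4c\ell$ and $L\le P(b+\ell+\log_2K)$ for which
\[
T\ge\min\Big\{\frac{2^{\ell-2}}H-1,\ \frac{PcK}{1200\,\ell^2\Delta^2}\Big\}.
\]
If $P=K=1$, this space has $\dimE\le4c\ell$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to obtain each term from some admissible space, since the largest term is at least a third of the sum. Lemma~\ref{lem:rare} gives the terms in $\eps$, with $k=\lfloor d_0/2\rfloor$ in (a) and $k=\min\{\st_0,L_0\}$ in (b).

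For (a), let $c$ be the largest power of two not exceeding $d_0/(4\ell)$. Lemma~\ref{lem:chain} with $K=\lfloor H/(2\ell)\rfloor$ gives the second term. Lemma~\ref{lem:puzzle} with $P=K=1$ gives the first, because $2^{\ell-2}/H-1\ge d_0/\Delta^2$.

For (b), let $P$ and $c$ be the largest powers of two not exceeding $L_0/(3\ell)$ and $\st_0/(8\ell)$, and let $K=\lfloor H/(2\ell)\rfloor$. Then $r,b,\log_2K\le\ell$. Hence $r\ell\Delta\le1/32$ and $r\ell+b+K\ell\le2\ell^2+H/2\le H$, so Lemma~\ref{lem:puzzle} applies. Its space has $\st\le2\ell^2+\st_0/2\le\st_0$ and $L\le3P\ell\le L_0$. Finally, $PcK=\Omega(H\st_0L_0/\ell^3)$ and $2^{\ell-2}/H-1\ge H\st_0L_0/\Delta^2$.\qed

\subsection{Proof of Lemma~\ref{lem:rare}}

This is the usual PAC lower bound. From $s_0$, the process moves to each of $k$ states with probability $8\eps/k$, and otherwise ends. At state $i$, action $a\in\{0,1\}$ pays $\mathbf 1\{a=\theta_i\}$. Let $\Theta=\{0,1\}^k$ and draw $\theta$ uniformly.

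State $i$ remains unobserved with probability at least $1-8\eps T/k$, and then the output is wrong there with probability $1/2$. An $\eps$-optimal policy is wrong on at most $1/8$ of the states. Comparing expected fractions of errors gives $\frac12(1-8\eps T/k)\le\frac14+\frac18$, which is the claim.\qed

\subsection{Keypads}

A \emph{keypad} of length $\ell$ is a complete binary tree of states in which $\ell$ consecutive actions \emph{type} a word $w\in\{0,1\}^\ell$. Nothing else happens until the last action. Let $F(w)$ be the optimal expected return upon typing $w$. We say that $F$ \emph{points to} $\omega$ if correcting any one bit in which a word differs from $\omega$ raises $F$ by at least $\Delta$. In that case the best completion of any prefix uses the remaining bits of $\omega$. So $\omega_i$ is optimal, with gap $\Delta$, at every state where the $i$-th bit is typed. We write $|w-\omega|$ for the Hamming distance and $|w|$ for the number of ones.

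Three conventions apply below. States record the actions taken so far. All MDPs of a family share one state space; in a given MDP, an unreachable state ends the episode, paying $1$ for the action of the intended optimal policy and $0$ otherwise. When we run the learner in a modified environment, we halt it after $T$ rollouts.

\subsection{Proofs of Lemma~\ref{lem:chain} and Theorem~\ref{thm:online}}

\paragraph{Construction.}
Put $p=4\ell\Delta\le1/2$, and draw independent uniform keys $\kappa_1,\dots,\kappa_c\in\{0,1\}^\ell$. From $s_0$ the process enters one of $c$ chains uniformly at random. Chain $j$ has stages $1,\dots,K+1$. The \emph{prize} of stage $1$ is $1$. The prize of a later stage is $\rho(u):=1-|u-\kappa_j|/(4\ell)\ge3/4$, where $u$ is the word typed in the preceding stage.

Stage $K+1$ has one action and pays its prize. Every other stage is a keypad of length $\ell$. Typing $\kappa_j$ pays the prize and ends the episode. Any other word leads to the next stage with probability $p$, and otherwise ends the episode with reward $0$.

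By backward induction, each stage has value equal to its prize. Indeed, $F(\kappa_j)\ge3/4$, and $F(w)=p\rho(w)=p-\Delta|w-\kappa_j|$ for $w\ne\kappa_j$, so $F$ points to $\kappa_j$. Let $\Theta$ consist of the policies whose action depends only on the chain and the bit position. Both assumptions hold, and $\dimE\le2c\ell$ by Proposition~\ref{prop:dim}(i).

Let $G_j$ be the event that the output policy types $\kappa_j$ in stage $1$ of chain $j$. If $G_j$ fails, the policy has value at most $1/2$ in that chain.

\paragraph{Proof of Lemma~\ref{lem:chain}.}
An $\eps$-optimal output satisfies $G_j$ for at least $7/8$ of the chains. So $\frac1c\sum_j\Prob(G_j)\ge\frac34\cdot\frac78>\frac12$. Let $T_j$ be the number of rollouts that visit chain $j$, and put $T_0=K/(16p)$.

Fix $j$. Modify chain $j$ so that $\kappa_j$ is treated like any other word and stage $K+1$ pays $0$. Stop the run when more than $T_0$ rollouts would visit chain $j$. The modified run is independent of $\kappa_j$. It can be coupled with the true run until, in chain $j$, either $\kappa_j$ is typed or stage $K+1$ is reached.

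A rollout cannot start beyond the deepest stage seen so far. It advances this record by $i$ or more stages with probability at most $p^i$, and so by at most $2p$ stages in expectation. By Markov's inequality, stage $K+1$ is reached with probability at most $2pT_0/K=1/8$. Each rollout types at most $1/(1-p)\le2$ words in expectation, and the output policy supplies one more word. Since $2T_0\le K/\Delta$,
\[
\Prob(G_j,\ T_j\le T_0)\le\tfrac18+(2T_0+1)2^{-\ell}\le\tfrac14 .
\]
Hence $\Prob(G_j)\le\frac14+\Exs T_j/T_0$. Averaging over $j$ and using $\sum_jT_j\le T$ gives $T\ge cT_0/4=cK/(256\ell\Delta)$.\qed

\paragraph{Proof of Theorem~\ref{thm:online}.}
For (a), take $c=1$, $K=\ell$ and $p=1/2$ in the construction, and use the same modified environment. An online episode reaches stage $K+1$ with probability $2^{-\ell}$, and types at most two words in expectation. So $\frac34\le\Prob(G_1)\le T2^{-\ell}+(2T+1)2^{-\ell}$. As $T$ is an integer, $T\ge2^{\ell-2}$.

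For (b), take a single keypad with a uniform key $\kappa$, and the policies that depend only on the bit position. The word $\kappa$ pays $1$, and any other word $w$ pays a Bernoulli reward of mean $\frac14-\Delta|w-\kappa|$. Couple this with the environment in which every word pays a Bernoulli reward of mean $\frac14$. Unless it types $\kappa$, a rollout breaks the coupling with probability at most $\ell\Delta=2^{-\ell}$. So $\frac34\le T2^{-\ell}+(T+1)2^{-\ell}$, which gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:puzzle}}

The MDP contains $P$ puzzles. Each hides a signal of size $O(\ell\Delta)$ in one of $cK$ places. Successive puzzles use the same thresholds at finer and finer scales, which keeps the star number small. The features of a puzzle reveal the answers to earlier ones, so we add gates that force the learner to solve the puzzles in order.

\paragraph{Construction.}
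Draw independent uniform secrets $z_t=(j_t,k_t,\kappa_t)\in\{0,1\}^b\times[K]\times\{0,1\}^\ell$ for $t\in[P]$. The MDP $\cM_z$ starts at the root of a complete binary tree of depth $r$. Its leaves are puzzles $1,\dots,P$, from left to right.

For $t<P$, \emph{gate} $t$ is the lowest common ancestor of puzzles $t$ and $t+1$. Let $\gamma_t\in\{0,\dots,r-1\}$ be its depth. The gate is a keypad of length $\ell$. Typing $\kappa_t$ leads to its right child, and any other word leads to its left child. A path to puzzle $t<P$ has typed some word $w_t\ne\kappa_t$ at gate $t$. Define the prizes
\[
y_t:=\tfrac78-\Delta\big(\ell\gamma_t+|w_t-\kappa_t|\big)\in\big[\tfrac34,\tfrac78\big]\quad(t<P),\qquad y_P:=1 .
\]

Puzzle $t$ begins with a \emph{selector}, a keypad of length $b$ whose word $j$ chooses one of $c$ chains. Each chain has $K$ stages, which are keypads of length $\ell$. Stage $k$ of chain $j$ is \emph{live} if $j=j_t$ and $k\le k_t$. Typing $w$ in stage $(j,k)$ has the following effect.
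\begin{itemize}
\item If the stage is live and $w=\kappa_t$, the episode ends. The reward is $y_t$ if $k=1$. Otherwise it is $1-4\Delta|u-\kappa_t|\ge7/8$, where $u$ is the word typed in the preceding stage.
\item In all other cases a fair coin is tossed. On heads the process moves to the next stage, or ends with reward $0$ if $k=K$. On tails it ends with a Bernoulli reward of mean
\[
\tfrac14-2\Delta\big(|j|+|w-\omega|\big)\in\big[\tfrac18,\tfrac14\big],
\]
where $\omega=\kappa_t$ if $(j,k)=(j_t,k_t)$, and $\omega=0$ otherwise.
\end{itemize}

\paragraph{The gap.}
We argue backward. In a stage that is not live, $F$ points to $0$, and the value is $(1-2^{-(K-k+1)})(\frac14-2\Delta|j|)$, whatever was typed in earlier stages.

In a live stage, $F(\kappa_t)\ge3/4$, while $F(w)\le5/8$ for $w\ne\kappa_t$. For $w\neq\kappa_t$, up to an additive constant,
\[
F(w)=-\Delta|w-\kappa_t|\quad\text{if }k=k_t,\qquad F(w)=-\Delta|w|-2\Delta|w-\kappa_t|\quad\text{if }k<k_t .
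\]
In both cases $F$ points to $\kappa_t$.

Chain $j_t$ thus has value $y_t\ge3/4$. Any other chain $j$ has value $(1-2^{-K})(\frac14-2\Delta|j|)$. So in the selector it is optimal, with gap $\Delta$, to continue typing $j_t$ at prefixes of $j_t$, and to type $0$ elsewhere.

Finally, each subtree of the gate tree has value equal to the prize of its rightmost puzzle. To see this by induction, consider gate $t$. A word $w\ne\kappa_t$ has value $\frac78-\Delta(\ell\gamma_t+|w-\kappa_t|)$. The word $\kappa_t$ has value $y_{t'}$, where either $t'=P$ or gate $t'$ is a proper ancestor of gate $t$. In both cases $y_{t'}\ge\frac78-\Delta\ell\gamma_t$, so $F$ points to $\kappa_t$.

In particular $V^*(s_0)=1$. A policy that does not go straight to stage $(j_P,1)$ of puzzle $P$ and type $\kappa_P$ has value at most $7/8$.

\paragraph{The policy space.}
We give each state a type $\alpha$, and each type a sequence of digits $x_{\alpha,1},\dots,x_{\alpha,P}\in\{0,\dots,K\}$. The digit $x_{\alpha,t}$ depends only on $z_t$.
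\begin{itemize}
\item Bit $i$ of a gate of depth $\gamma$ has type $(\mathrm{gate},\gamma,i)$. The $t$-th digit is $\kappa_{t,i}$ if $t<P$ and $\gamma_t=\gamma$, and $0$ otherwise.
\item The selector state with prefix $\sigma$ has type $\sigma$. The $t$-th digit is $1$ if $\sigma1$ is a prefix of $j_t$, and $0$ otherwise.
\item Bit $i$ of a stage of chain $j$ has type $(\mathrm{chain},j,i)$. The $t$-th digit is $k_t\kappa_{t,i}$ if $j=j_t$, and $0$ otherwise.
\end{itemize}
There are at most $r\ell+2c\ell$ types. Consider a state of type $\alpha$ in gate $t$ or puzzle $t$. Let $k$ be its stage number, with $k=1$ in gates and selectors. By the preceding analysis, its optimal action is $\mathbf 1\{x_{\alpha,t}\ge k\}$. In $\cM_z$ we attach to it the feature $(\alpha;x_{\alpha,1},\dots,x_{\alpha,t-1},k)$. Formally, a state is a triple of a location, an action history and a feature, and triples with other features are unreachable in $\cM_z$.

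For each $z$, let $\mu_z$ play $1$ at a feature $(\alpha;u_1,\dots,u_t)$ exactly when
\[
(x_{\alpha,1},\dots,x_{\alpha,P})\ge(u_1,\dots,u_t,0,\dots,0)\quad\text{in lexicographic order}.
\]
Then $\mu_z$ is the optimal policy of $\cM_z$. Let $\Theta=\{\mu_z\}$. Within a type, the sets $\{\mu:\mu(s)=1\}$ are nested. Proposition~\ref{prop:dim} gives $\st\le2r\ell+4c\ell$ and $L\le\log_2|\Theta|\le P(b+\ell+\log_2K)$. If $P=K=1$, each type has one feature, so $\dimE\le4c\ell$.

\paragraph{The information argument.}
Assume $(T+1)H\le2^{\ell-2}$, since otherwise we are done. Append to the run one rollout of the output policy. Put $T_0=cK/(300\ell^2\Delta^2)$ and fix $t\in[P]$.

A \emph{hit} occurs when, for some $t'\ge t$, the word $\kappa_{t'}$ is typed at gate $t'$ or in a stage of puzzle $t'$. Stop the run as soon as the number of Bernoulli rewards drawn in puzzle $t$ is about to exceed $T_0$. Let $E_t$ be the event that a hit occurs in the stopped run. We show that $\Prob(E_t)\le1/2$.

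Let $\cM^1_z$ be the environment that treats hits as wrong words. It coincides with $\cM_z$ up to the first hit, so $E_t$ has the same probability in both. Let $\cM_z^0$ be $\cM^1_z$ with $\omega=0$ in all stages of puzzle $t$.

The run in $\cM^0_z$ is independent of $z_t,\dots,z_P$. Indeed, entering a subtree whose leftmost puzzle is $t'>1$ requires turning right at gate $t'-1$. So every subtree reached has leftmost puzzle at most $t$. In particular, only puzzles $1,\dots,t$ are reached, and their features involve only $z_1,\dots,z_{t-1}$. The features of a gate that is reached involve only the keys of gates at the same depth and to its left, and these have index less than $t$. The transitions and rewards also involve only $z_1,\dots,z_{t-1}$.

At most $(T+1)H$ words are typed. Hence $E_t$ has probability at most $(T+1)H2^{-\ell}\le1/4$ in $\cM_z^0$, on average over $z$.

The two environments differ only in the Bernoulli rewards of stage $(j_t,k_t)$ of puzzle $t$. The means lie in $[\frac18,\frac14]$ and differ by at most $2\ell\Delta$. Each such reward therefore contributes at most $(2\ell\Delta)^2/(\frac18\cdot\frac78)\le37\ell^2\Delta^2$ to the Kullback--Leibler divergence. The stopped run in $\cM_z^0$ is independent of $(j_t,k_t)$, so on average it draws at most $T_0/(cK)$ of these rewards. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between the two stopped runs, averaged over $z$, is at most
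\[
\sqrt{\frac{37\ell^2\Delta^2T_0}{2cK}}=\sqrt{\frac{37}{600}}<\frac14 .
\]
This proves $\Prob(E_t)\le1/2$.

With probability at least $3/4$ the output is $\eps$-optimal. The appended rollout then makes a hit, by typing $\kappa_P$, and draws no Bernoulli reward. If moreover $E_t$ fails, the learner's own rollouts drew more than $T_0$ Bernoulli rewards in puzzle $t$. So for each $t$ this happens with probability at least $1/4$. A rollout draws at most one Bernoulli reward. Summing over $t$ gives $T\ge PT_0/4=PcK/(1200\ell^2\Delta^2)$.\qed

\section{Proof of Proposition~\ref{prop:dim}}\label{app:dim}

Two distinct policies give $v\ge1$. A set of states witnessing $v$ is a star, and it gives a Littlestone tree with one state per level. Distinct root-to-leaf paths of a Littlestone tree need distinct policies, so $L\le\log_2|\Theta|$.

For a star, deleting the pairs $(s_i,\mu_i(s_i))$ in turn removes $\mu_i$ at step $i$ and keeps $\mu_0$. So $\st\le d$. For a Littlestone tree, follow one path, and at each node delete the action on the other edge. A policy that leaves the path at the $i$-th node is removed at step $i$, and a policy that follows the whole path survives. So $L\le d$. Deleting all actions but one at a single state gives $A-1\le d$.

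Now take deletions $(s_i,a_i)$ as in the definition of $d$. Let $\mu_i$ be removed at step $i$, and let $\mu_0$ survive. Then $\mu_i(s_i)=a_i\ne\mu_0(s_i)$, and $\mu_i(s_j)\ne a_j$ for $j<i$. The triples $(s_i,a_i,\mu_0(s_i))$, with the pairs $(\mu_i,\mu_0)$, show that $d\le\dimE(\Theta)$.

For (i), a sequence in the definition of $\dimE$ cannot repeat a feature with the same ordered pair of actions, and there are two such pairs. For (ii), suppose that two states $s_i,s_j$ of a star have the same type and the same action under $\mu_0$. Then the sets $\{\mu:\mu(s_i)\ne\mu_0(s_i)\}$ and $\{\mu:\mu(s_j)\ne\mu_0(s_j)\}$ are nested. But $\mu_i$ lies only in the first and $\mu_j$ only in the second, a contradiction. So a star has at most two states of each type.\qed

\end{document}
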